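# Smith Dynamics with Strategy-Dependent Revision Rates in Nearly Potential Contractive Games: Fractional Passivity and an Asymptotically Sharp Stability Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smith dynamics with strategy-dependent revision rates are known to converge in potential games for all rates, and in contractive games when the rates are close enough to one another. We ask how far a contractive game can be from a potential game before unequal rates can destroy convergence. We measure this by the asymmetry of the game, a scale-free ratio of the antisymmetric to the symmetric part of its Jacobian. Consider any number of populations playing a memoryless, continuously differentiable game, each with at most $n$ strategies and with rates within a factor $R$ of one another. We prove that the asymmetry up to which the Nash equilibria set is always globally asymptotically stable is positive for all $n$ and $R$. For fixed $R>1$ and $n\to\infty$, it equals
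$$(1+o(1))\,\frac{2\pi}{\log n}\,\log\frac{\sqrt R+1}{\sqrt R-1}.$$
The lower bound comes from a passivity inequality in which a fractional derivative of the payoff replaces the first derivative used in $\delta$-passivity. The matching upper bound comes from periodic orbits in nonlinear, strictly contractive games with many populations.

## I. Introduction

We study large populations of agents who switch to better strategies with probability proportional to the payoff gain, as in Smith's protocol [1]. How often an agent gets the chance to switch depends on the strategy it currently follows. Kara and Martins [2] introduced this *rate-modified Smith* **(RM-Smith)** protocol. It describes, for instance, buyers who reconsider their supplier only when a component fails.

### A. Setting And Goal

We use the deterministic large-population model of [3], with payoffs given by a memoryless game. The goal is to decide when the Nash equilibria set is *globally asymptotically stable* **(GAS)**.

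### B. Existing Work On Unequal Rates And Passivity

Two kinds of global result apply to the RM-Smith protocol.

**(i)** In a potential game, solutions converge to the Nash equilibria set whatever the rates [3], [4]. Counterclockwise dissipativity extends this to dynamic payoff mechanisms [5], [6]. However, the only memoryless games with that property are potential games (see [6, Theorem 1]).

**(ii)** In a contractive game, the Nash equilibria set is GAS when the rates are equal [7], or more generally when the protocols are $\delta$-passive [8], [9]. The closest work to ours is [2]. It proves $\delta$-passivity for two strategies, and for more strategies when the ratio of the rates is below a threshold. The threshold is about $9.44$ for three strategies and $2.93$ for ten.

For other dynamics, a lack of passivity has been used to construct destabilizing payoff mechanisms [10], [11]. For finite games close to potential games, [12] proves convergence of several learning processes to approximate equilibria.

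### C. Motivation And Question

Once the rates exceed the threshold of [2], neither (i) nor (ii) covers a contractive game that is almost, but not exactly, a potential game. We therefore ask:

*For a given spread of the revision rates, how much departure from a concave potential game can be tolerated without losing GAS?*

We seek an answer that, like those in [2], does not depend on the number of populations or on the scale and conditioning of the game. To our knowledge, this question has not been studied.

### D. Preview Of The Main Contributions

Let each population have at most $n$ strategies and rates within a factor $R$.

- Theorem 1 shows that the RM-Smith protocol is passive with respect to a fractional derivative of the payoff, of an explicit positive order depending only on $n$ and $R$.
- Theorem 2 deduces GAS for games whose asymmetry is below an explicit positive bound.
- Theorem 3 shows that, for fixed $R>1$ and $n\to\infty$, this bound is sharp, including its constant. The examples are nonlinear games with many populations.

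The tolerance thus decays only logarithmically in $n$, but it does vanish. With enough strategies and populations, cycles occur when the game is arbitrarily close to case (i) *and* the rates are arbitrarily close to equal.

## II. Framework And Running Example

### A. The RM-Smith Model

There are $\rho$ populations of unit mass. Population $r$ has $n^r$ strategies, a state $x^r$ in the simplex $\mathbb X^r$, a payoff vector $p^r$ and positive revision rates $\lambda^r_k$. Its *evolutionary dynamics model* **(EDM)** is
$$\dot x^r=\sum_{k}\lambda_k^r x_k^r\sum_j[p^r_j-p^r_k]_+(\mathbf e_j-\mathbf e_k),\tag{1}$$
where the $\mathbf e_j$ are the standard basis vectors. The normalization constant of [2] is absorbed into the rates, which does not alter their ratios.

**Definition 1.** The EDM is *$(n,R)$-admissible* if $n^r\le n$ and $\lambda^r_j/\lambda^r_k\le R$ for all $r,j,k$. The number of populations is unrestricted.

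A *game* is a continuously differentiable map $\mathcal F$ from $\mathbb X=\prod_r\mathbb X^r$ to payoff vectors. Setting $p=\mathcal F(x)$ in (1) gives the *mean closed loop*. Its rest points form the Nash equilibria set $\mathbb{NE}(\mathcal F)$ [2, Lemma 1], which is the zero set of
$$\operatorname{gap}(x):=\max_{y\in\mathbb X}(y-x)^T\mathcal F(x).$$

We will often use the following symmetry:
$$\big(x(t),p(t)\big)\text{ solves (1)}\ \Longrightarrow\ \big(x(\tau t),\tau p(\tau t)\big)\text{ solves (1) for all }\tau>0.\tag{2}$$

### B. A Hassle vs. Price Game With Cross-Price Effects

**Example 1.** In the hassle vs. price game of [2], the strategies are $n$ manufacturers and $\lambda_k^r$ is a failure rate. The demand vector is $d(x)=\sum_r\alpha^rx^r$, with $\alpha^r>0$. We let each price also respond to the demand for one competitor:
$$\mathcal F_k^r(x)=-h^r\lambda_k^r-\big(c_k+d_k(x)+\epsilon\, d_{k+1}(x)\big).\tag{3}$$
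Indices are taken modulo $n$, $h^r$ is a replacement cost, $c_k$ is a base price and $0\le\epsilon<1$. The weighted game $(\alpha^r\mathcal F^r)_r$ is contractive. For $n\ge3$, it is a potential game only when $\epsilon=0$.

## III. Asymmetry And Problem Formulation

### A. Asymmetry Of A Game

**Definition 2.** A game has *asymmetry at most $\kappa$* if there is a symmetric positive semidefinite matrix $M$ such that, with $\|u\|^2=u^TMu$,
$$u^TD\mathcal F(x)u\le-\|u\|^2,\qquad \big|u^TD\mathcal F(x)v-v^TD\mathcal F(x)u\big|\le2\kappa\|u\|\|v\|\tag{4}$$
for all $x\in\mathbb X$ and all $u,v$ tangent to $\mathbb X$.

For affine games this is the classical notion of angle-boundedness [13]. Asymmetry zero characterizes the concave potential games. Every game whose Jacobian is everywhere negative definite on the tangent space has finite asymmetry.

**Remark 1 (Weights).** Replacing $(\mathcal F^r,\lambda^r)$ by $(w^r\mathcal F^r,\lambda^r/w^r)$, with $w^r>0$, preserves the closed loop, the equilibria and the rate ratios. It therefore suffices to check (4) after weighting the populations. In Example 1, the weights $\alpha^r$ and the choice $\|u\|^2=(1-\epsilon)|d(u)|^2$ give asymmetry at most $\epsilon/(1-\epsilon)$.

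### B. Problem Formulation

**Definition 3.** The *stability margin* $\kappa^*(n,R)$ is the supremum of the $\kappa$ for which $\mathbb{NE}(\mathcal F)$ is GAS for every $(n,R)$-admissible EDM and every game of asymmetry at most $\kappa$.

The margin is infinite when the conditions of [2] hold. Our problem is to decide whether it is positive for all $R$, and to find its dependence on $n$. Throughout, we write
$$q:=\sqrt R,\qquad K:=\frac{(q-1)^2}{4q},$$
and, for $R>1$,
$$C_R:=\pi\log\Big(1+\frac1K\Big)=2\pi\log\frac{\sqrt R+1}{\sqrt R-1}.$$

## IV. Fractional Passivity Of The RM-Smith Protocol

This section concerns one population, so we omit the superscript $r$. Define
$$\sigma_k(p):=\Big(\sum_j[p_j-p_k]_+^2\Big)^{1/2}.$$
For $0<\beta<1$ and a Lipschitz payoff trajectory on $[0,T]$, extended by zero to negative times, define
$$\mathcal D^\beta p(t):=\int_0^\infty\frac{p(t)-p(t-h)}{h^{1+\beta}}\,dh .$$
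This is a positive multiple of the Riemann–Liouville derivative of order $\beta$.

**Theorem 1.** *Consider a population with at most $n$ strategies and rates within a factor $R\ge1$. Suppose that $0<\beta\le1/2$ and*
$$\big(4R\sqrt n\big)^{\beta}\big(K+5\beta\sqrt R\big)<1+K.\tag{5}$$
*Then there is $c>0$ such that, for every $T>0$, every Lipschitz $p$ and every solution of (1),*
$$\int_0^T\dot x^T\,\mathcal D^\beta p\,dt\ \ge\ c\int_0^T\sum_kx_k\,\sigma_k(p)^{2+\beta}\,dt.\tag{6}$$

The proof is in Appendix A. For any $n$ and $R$, condition (5) holds for all small $\beta$.

**Remark 2 (Relation to earlier methods).** Convergence in potential games rests on the sign of $\dot x^Tp$, whereas $\delta$-passivity concerns $\dot x^T\dot p$. Inequality (6) lies between the two. The operator $\mathcal D^\beta$ has the form of a Zames–Falb multiplier [14]. That theory concerns memoryless monotone maps, so it does not cover (1), where the response to $p$ depends on $x$.

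**Remark 3 (Where $\log n$ comes from).** The proof writes $\mathcal D^\beta$ as a mixture of high-pass filters with cutoff $\mu$ and weight $\mu^{\beta-1}d\mu$. Roughly, an agent with incentive $\sigma$ contributes a gain of $\sigma^2$ for $\mu<\sigma$. It can contribute a loss of $K\sigma^2$ for $\sigma<\mu<\sqrt n\,\sigma$, because many nearly tied strategies let it alternate quickly between slow and fast rates. Gain and loss balance when $K(n^{\beta/2}-1)=1$.

## V. Establishing The Stability Margin

### A. GAS Below The Margin

**Theorem 2.** *Consider an $(n,R)$-admissible EDM, and let $0<\beta\le1/2$ satisfy (5). If $\mathcal F$ has asymmetry at most*
$$\frac{\pi\beta}{2+6\beta},\tag{7}$$
*then $\mathbb{NE}(\mathcal F)$ is GAS for the mean closed loop.*

Appendix B proves this by showing that such a game keeps the left side of (6), summed over populations, bounded above uniformly in $T$.

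### B. Cycles Above The Margin

**Theorem 3.** *Fix $R>1$ and $C>C_R$. For every sufficiently large $n$, there are an $(n,R)$-admissible EDM with all rates in $\{1,R\}$ and a game of asymmetry at most $C/\log n$ whose mean closed loop has a nonconstant periodic solution. The matrix $M$ in (4) is positive definite, so the game is strictly contractive and has a unique Nash equilibrium.*

Appendix C first builds a periodic solution of (1) with a suitable spectrum, and then fits a game to time-shifted copies of it. Fitting a nonlinearity to a periodic signal, and passing to many copies of a system, both have precedents in the study of Lur'e systems [15], [16].

### C. The Asymptotic Value Of The Margin

**Corollary 1.** *The margin $\kappa^*(n,R)$ is positive for all $n\ge2$ and $R\ge1$. For each fixed $R>1$,*
$$\lim_{n\to\infty}\kappa^*(n,R)\,\log n=2\pi\log\frac{\sqrt R+1}{\sqrt R-1}.$$

*Proof.* Positivity follows from Theorem 2. If $0<B<2\log(1+1/K)$, then $\beta=B/\log n$ satisfies (5) for large $n$. By (7), the lower limit is at least $\pi B/2$, and hence at least $C_R$. A nonconstant periodic orbit stays away from the rest points, so Theorem 3 bounds the upper limit by $C_R$. ∎

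## VI. Numerical Example

Take Example 1 with up to $n=1000$ manufacturers and failure rates that differ by a factor of up to $R=10$. This ratio exceeds the threshold of [2] even for three strategies.

For $\beta=0.04$, the left side of (5) is below $1.334$ and the right side is above $1.369$. The bound (7) then exceeds $0.056$. By Remark 1, the Nash equilibria set is GAS whenever $\epsilon\le0.05$. This holds for any number of buyer populations and any values of $\alpha^r$, $h^r$ and $c_k$.

## VII. Conclusions And Future Directions

For every spread of the rates, the RM-Smith protocol retains passivity of some fractional order. This gives a positive stability margin around the concave potential games. For a fixed rate ratio and an unrestricted number of populations, the resulting margin is asymptotically exact as the number of strategies grows.

**Future Direction 1:** Theorem 3 does not control the number of populations or show that the orbit is attracting. The margin for a single population could be larger.

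**Future Direction 2:** Our proofs use the symmetry (2). The margin for other pairwise comparison protocols remains to be determined.

## Appendix

### A. Proof Of Theorem 1

Let $\tilde\lambda$ be the geometric mean of the largest and smallest rates. Replacing $(\lambda,p)$ by $(\lambda/\tilde\lambda,\tilde\lambda p)$, we may assume that $1/q\le\lambda_k\le q$. For fixed $p$, both sides of (6) are linear in $x(0)$, so we may assume that $x(0)$ is interior. The entries of $x$ are then bounded away from zero on $[0,T]$.

Set $b_0=1/(2q\sqrt n)$ and $\sigma_*=b_0/(2q)=1/(4R\sqrt n)$. Define
$$\Phi(\sigma)=\begin{cases}-\sigma/(4\sigma_*),&\sigma\le\sigma_*,\\ -K-b_0/\sigma,&\sigma_*<\sigma\le1,\\ 1-(2q+b_0)/\sigma,&\sigma>1,\end{cases}
\qquad y(t)=\int_t^Te^{-(s-t)}\dot x(s)\,ds .$$
Steps i–iii prove that
$$\int_0^T(\dot x-y)^Tp\,dt\ge\int_0^T\sum_k\lambda_kx_k\,\sigma_k(p)^2\,\Phi(\sigma_k(p))\,dt.\tag{8}$$
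Note that $\dot y=y-\dot x$ and $y(T)=0$. Integration by parts shows that $x(t)+y(t)$ is an average of $x$ over $[t,T]$. Hence $y_k\ge-x_k$.

**Step i: A storage function.** Choose a $C^1$ function $\vartheta$ with $\vartheta(0)=0$ and $0\le\vartheta'\le1$, such that $\vartheta'=1$ on $[0,b_0^2/2]$ and $\vartheta'=0$ on $[2b_0^2,\infty)$. Put
$$\gamma_k=\tfrac12\sigma_k^2,\qquad\chi_k(\gamma)=\gamma+(\lambda_k-1)\vartheta(\gamma).$$
The function $\sum_kx_k\chi_k(\gamma_k)$ is the storage function of [2] for small incentives, and has the slope of the equal-rate function of [1] for large ones. We use its conjugate,
$$U(t)=\max_w\Big\{w^Ty(t)-\sum_kx_k(t)\chi_k(\gamma_k(w))\Big\}.$$

The objective is unchanged by adding a constant to all entries of $w$. On $\sum_kw_k=0$, it tends to $-\infty$ as $|w|\to\infty$, uniformly in $t$. The maximum can thus be taken over a fixed compact set, so $U$ is Lipschitz. Also $U\ge0$ and $U(T)=0$.

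Fix $t\in(0,T)$ at which $U$ is differentiable, and let $w$ be a maximizer. Write $\gamma_k=\gamma_k(w)$ and $\ell_k=\chi_k'(\gamma_k)$. The envelope theorem and the first-order condition give
$$\dot U=w^T(y-\dot x)-\sum_j\dot x_j\chi_j(\gamma_j),\qquad y=\sum_k\ell_kx_k\sum_j[w_j-w_k]_+(\mathbf e_j-\mathbf e_k).\tag{9}$$

**Step ii: A bound on the maximizer.** Let
$$G(s)=\tfrac12\sum_j[w_j-s]_+^2,\qquad Q(s)=-G'(s)=\sum_j[w_j-s]_+ .$$
If $G(s)\le2b_0^2$, then $Q(s)\le\sqrt{2nG(s)}\le1/q$. Otherwise, $\chi'_j(G(s))=1$ for every $j$.

Let $w_m$ be a smallest entry of $w$. By (9), $y_m=-\ell_mx_mQ(w_m)$, so $\ell_mQ(w_m)\le1$. In either of the two cases above, this gives $Q(w_m)\le1$. Since $Q$ is nonincreasing and $\chi_j'\le q$, for all $s\ge w_m$ we have
$$Q(s)\le1,\qquad\chi_j'(G(s))\,Q(s)\le1.$$
Thus $\chi_j\circ G$ is nonincreasing and $1$-Lipschitz on $[w_m,\infty)$. Together with $\chi_j-\chi_k\le q\vartheta$, this yields
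$$\chi_j(\gamma_j)-\chi_k(\gamma_k)\le[w_k-w_j]_++q\,\vartheta(\gamma_k).\tag{10}$$

**Step iii: Reduction to a scalar inequality.** By (1) and (9),
$$(\dot x-y)^Tp+\dot U=\sum_k\lambda_kx_kE_k.$$
Here, with $a_j=p_j-p_k$, $\alpha_j=w_j-w_k$ and $\nu=\ell_k/\lambda_k\in[1/q,q]$,
$$E_k=\sum_j\big([a_j]_+-\nu[\alpha_j]_+\big)(a_j-\alpha_j)-\sum_j[a_j]_+\big(\chi_j(\gamma_j)-\chi_k(\gamma_k)\big).$$
Splitting into positive and negative parts gives
$$([a]_+-\nu[\alpha]_+)(a-\alpha)\ge([a]_+-\nu[\alpha]_+)([a]_+-[\alpha]_+)+[a]_+[-\alpha]_+ .$$
The last term cancels the contribution of the first term on the right of (10). Put $\sigma=\sigma_k(p)$ and $b=\sigma_k(w)\le Q(w_k)\le1$. The Cauchy–Schwarz inequality gives
$$E_k\ge(\sigma-\nu b)(\sigma-b)-q\sqrt n\,\sigma\,\vartheta(b^2/2).\tag{11}$$
The subtracted term is at most $b_0\sigma$. It is also at most $\tau b^2$, where $\tau=\sigma/(4b_0)$. There are four cases.

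- If $\sigma>1$, then $b\le1$ gives $E_k\ge\sigma^2-(2q+b_0)\sigma$.
- If $\sigma_*<\sigma\le1$, the product in (11) is at least $-\sigma^2(1-\nu)^2/(4\nu)\ge-K\sigma^2$. Hence $E_k\ge-K\sigma^2-b_0\sigma$.
- If $\sigma\le\sigma_*$ and $b\le b_0$, then $\nu=1$ and $\tau\le1/(8q)$. Hence $E_k\ge(\sigma-b)^2-\tau b^2\ge-2\tau\sigma^2\ge-\sigma^3/(4\sigma_*)$.
- If $\sigma\le\sigma_*$ and $b>b_0$, then $\sigma\le b/(2q)$. The product is at least $b^2/(4q)\ge\tau b^2$, so $E_k\ge0$.

In every case $E_k\ge\sigma^2\Phi(\sigma)$. Integrating and using $U(T)-U(0)\le0$ proves (8).

**Step iv: Mixing the time scales.** Let
$$g(h)=\int_0^T\dot x(t)^T\big(p(t)-p(t-h)\big)dt=O(\min\{h,1\}).$$
Applying (8) to the solution $(x(t/\mu),p(t/\mu)/\mu)$ gives, for every $\mu>0$,
$$\int_0^\infty\mu e^{-\mu h}g(h)\,dh\ge\int_0^T\sum_k\lambda_kx_k\,\sigma_k(p)^2\,\Phi\big(\sigma_k(p)/\mu\big)\,dt.$$
Multiply by $\mu^{\beta-1}$ and integrate over $\mu$. All integrals converge absolutely, and we obtain
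$$\Gamma(1+\beta)\int_0^T\dot x^T\mathcal D^\beta p\,dt\ge I\int_0^T\sum_k\lambda_kx_k\,\sigma_k(p)^{2+\beta}dt,$$
where
$$I=\int_0^\infty\frac{\Phi(s)}{s^{1+\beta}}ds=\frac{1+K-K\sigma_*^{-\beta}}{\beta}-\frac{2q(1+\sigma_*^{-\beta})}{1+\beta}-\frac{\sigma_*^{-\beta}}{4(1-\beta)}.$$
For $\beta\le1/2$, we have $\beta I\ge1+K-\sigma_*^{-\beta}(K+5\beta q)$. This is positive by (5). ∎

### B. Proof Of Theorem 2

Let $\kappa$ be the number in (7).

**Step i: Circulation along a loop.** We use Douglas' formula [17]. If $X$ is the harmonic extension to the unit disc of a Lipschitz map $\xi$ on the unit circle, then
$$\iint\big(\|\partial_1X\|^2+\|\partial_2X\|^2\big)=\frac{\mathcal E(\xi)}{2\pi},\qquad\mathcal E(\xi):=\oint\!\!\oint\frac{\|\xi(z)-\xi(z')\|^2}{|z-z'|^2}\,|dz|\,|dz'|.$$
If $\xi$ takes values in the convex set $\mathbb X$, so does $X$. Apply Stokes' theorem and (4) on smaller concentric discs. As the radius tends to one, the boundary loops converge uniformly to $\xi$ and their derivatives converge in $L^1$. Hence
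$$\Big|\oint\mathcal F(\xi)^Td\xi\Big|\le\frac{\kappa}{2\pi}\mathcal E(\xi).$$

The integral $\mathcal E$ is invariant under Möbius maps, so we may parametrize loops by the extended real line. Given a Lipschitz path $z:[0,1]\to\mathbb X$, close it with its chord:
$$\xi(a)=z(a),\qquad\xi\Big(\frac b{2b-1}\Big)=(1-b)z(0)+bz(1),\qquad a,b\in[0,1].$$
Changing variables and using the convexity of $\|\cdot\|^2$, we find
$$\begin{aligned}\mathcal E(\xi)\le{}&\iint_{[0,1]^2}\frac{\|z(a)-z(b)\|^2}{(a-b)^2}\,da\,db+\|z(1)-z(0)\|^2\\&+2\iint_{[0,1]^2}\frac{(1-b)\|z(a)-z(0)\|^2+b\|z(a)-z(1)\|^2}{(a+b-2ab)^2}\,da\,db.\end{aligned}\tag{12}$$
Applying the first inequality in (4) along the chord gives
$$\int_0^1\big(\mathcal F(z(a))-\mathcal F(z(0))\big)^Tz'(a)\,da\le\frac\kappa{2\pi}\mathcal E(\xi)-\frac12\|z(1)-z(0)\|^2.\tag{13}$$

**Step ii: Averaging over time windows.** Take a closed-loop solution on $[0,T]$, and extend it by its end values to a function $\bar x$ on $\mathbb R$. Put $\bar p=\mathcal F(\bar x)$ and
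$$\bar g(h)=\int_{\mathbb R}\dot{\bar x}(t)^T\big(\bar p(t)-\bar p(t-h)\big)dt,\qquad H=\int_0^\infty\!\!\int_{\mathbb R}\frac{\|\bar x(s+h)-\bar x(s)\|^2}{h^{2+\beta}}\,ds\,dh<\infty.$$
Apply (13) to $z(a)=\bar x(s+ah)$, and integrate against $h^{-2-\beta}\,ds\,dh$. The left side becomes $(1+\beta)^{-1}\int_0^\infty\bar g(h)h^{-1-\beta}dh$.

On the right, each $\|z(a)-z(b)\|^2$ becomes $|a-b|^{1+\beta}H$. In particular, the last numerator in (12) becomes at most $(a+b-2ab)H$. Moreover,
$$\iint_{[0,1]^2}\frac{da\,db}{a+b-2ab}=\frac12\iint_{[-1,1]^2}\frac{du\,dv}{1-uv}=\frac{\pi^2}4 .$$
Since $1+\pi^2/2<6$, the choice (7) gives
$$\frac1{1+\beta}\int_0^\infty\frac{\bar g(h)}{h^{1+\beta}}dh\le H\Big[\frac\kappa{2\pi}\Big(\frac2{\beta(1+\beta)}+1+\frac{\pi^2}2\Big)-\frac12\Big]\le0.\tag{14}$$

**Step iii: Stability and attractivity.** Let $g$ be as in Appendix A, summed over populations. Then
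$$g(h)-\bar g(h)=p(0)^T\big(\bar x(h)-x(0)\big)\le\min\{c_1h,\ \operatorname{gap}(x(0))\},$$
where $c_1$ does not depend on $T$ or $x(0)$. Combining this with (6) and (14), and letting $T\to\infty$, gives
$$\int_0^\infty W(x(t))\,dt\le c_2\operatorname{gap}(x(0))^{1-\beta},\qquad W(x):=\sum_{r,k}x_k^r\,\sigma_k(\mathcal F^r(x))^{2+\beta}.\tag{15}$$

The function $W$ is continuous and vanishes exactly on $\mathbb{NE}(\mathcal F)$, and solutions have uniformly bounded speed. So whenever $x(t)$ is at distance at least $\epsilon$ from $\mathbb{NE}(\mathcal F)$, the interval $[t,t+1]$ contributes at least some $c(\epsilon)>0$ to the integral.

By (15), this cannot happen at arbitrarily late times. It cannot happen at all if $x(0)$ is close enough to $\mathbb{NE}(\mathcal F)$. ∎

### C. Proof Of Theorem 3

Choose $B$ with $C_R<\pi B/2<C$. The first inequality is equivalent to
$$(1-e^{-B/2})(1+K)>1.\tag{16}$$
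Put $\beta=B/\log n$. For large $n$, fix $\kappa$ with $\tan(\pi\beta/2)<\kappa<C/\log n$, and define the open sector
$$\Sigma=\{z\in\mathbb C:|\operatorname{Im}z|<\kappa\operatorname{Re}z\}.$$
We write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$, and $^*$ denotes the conjugate transpose.

**Step i: Pulses.** Consider one population with at most $n$ strategies and rates in $\{1,R\}$. A *pulse* is a solution $(x,p)$ of (1) on $\mathbb R$ such that $p$ is smooth with compact support and $x$ has the same value $x^\circ$ near $-\infty$ and $+\infty$. Every such $p$ has a pulse, because the map from initial to final state is a stochastic matrix.

Define the *spectrum* $\zeta$ of a pulse and its transform $Z$ by
$$\zeta(\omega)=-\widehat{(x-x^\circ)}(\omega)^*\,\hat p(\omega),\qquad Z(b)=\int_0^\infty\omega^{1+b}\zeta(\omega)\,d\omega=-i\int_0^\infty\omega^b\,\hat{\dot x}^{\,*}\hat p\,d\omega .$$
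The spectrum is continuous and rapidly decreasing, so $Z$ is continuous for $b>-2$. Let $\mathcal K_b\subseteq\mathbb C$ be the closed convex cone generated by the values $Z(b)$ of all pulses. Steps ii and iii show that, for large $n$,
$$\mathcal K_b\cap\Sigma\ne\emptyset\quad\text{for all }b\in[-1,1].\tag{17}$$

**Step ii: The range $-1\le b\le\beta$.** Let $f$ and $f_1$ be smooth probability densities with disjoint compact supports, that of $f$ lying in $(0,\infty)$. Take two strategies with unit rates and $p=(0,\epsilon(\epsilon'f_1-f))$. Then
$$\dot x_2=\epsilon\big(\epsilon'(1-x_2)f_1-x_2f\big).$$
As $\epsilon\to0$, the state varies by $O(\epsilon)$. The condition $\int\dot x_2=0$ therefore forces $x_2\to\epsilon'/(1+\epsilon')$, and $\dot x_2/\epsilon\to\epsilon'(f_1-f)/(1+\epsilon')$ uniformly.

Divide $Z(b)$ by $\epsilon^2\epsilon'$. Let $\epsilon\to0$, then let $\epsilon'\to0$, and finally shrink the support of $f_1$ to the origin. With $S(t)=\mathbf 1_{t>0}\int_t^\infty f$, we obtain
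$$Z_f(b):=\int_0^\infty\omega^{1+b}\,\overline{\hat S}\,\hat f\,d\omega\in\mathcal K_b.$$

For $b=-1$, let $f\to e^{-t}$ in $L^2(0,\infty)$ with $f\le2e^{-t}$. Then $S\to e^{-t}$ in $L^2(0,\infty)$ as well, and $Z_f(-1)\to\pi/2\in\Sigma$.

For $b>-1$, use $\hat S=(1-\hat f)/(i\omega)$, and let $s\downarrow0$ in $\int_0^\infty\omega^be^{-(s+it)\omega}d\omega=\Gamma(1+b)(s+it)^{-1-b}$. This gives
$$Z_f(b)=\Gamma(1+b)\,e^{-i\pi b/2}\int_0^\infty\frac{f(t)}{t^{1+b}}dt-i\int_0^\infty\omega^b|\hat f|^2d\omega .$$
Translating $f$ to $+\infty$ shows that $-i\in\mathcal K_b$. Next, replace $f$ by $\epsilon f(t)+(1-\epsilon)f(t/L)/L$. Let $L\to\infty$, divide by $\epsilon$, and let $\epsilon\to0$. This shows that
$$e^{-i\pi b/2}\in\mathcal K_b,\qquad -1<b\le1.\tag{18}$$
For $-1<b\le0$, the cone generated by $-i$ and (18) contains $1$. For $0<b\le\beta$, the number (18) itself lies in $\Sigma$.

**Step iii: The range $\beta\le b\le1$.** By (18), it suffices to find a pulse with
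$$0<\arg Z(b)<\pi-\pi b/2,\tag{19}$$
since then $1\in\mathcal K_b$.

*The pulse.* Let $m=\lfloor(n-1)/2\rfloor$ and $\Omega=\sqrt n/\log n$, so that $\Omega^2/m\to0$. Use a strategy $0$ of rate $1$, together with $m$ slow strategies of rate $1$ and $m$ fast strategies of rate $R$. Fix smooth nonnegative functions such that:

- $\psi\not\equiv0$ is supported in $[1,2]$;
- $\psi_1$ is supported in $[-1,3]$ and equals $1$ on $[0,2]$;
- $\psi_2$ is supported in $[4,5]$ and has integral $1$.

Let $A>0$ be a constant and $V\ge0$ a trigonometric polynomial, both independent of $n$. The payoffs of strategy $0$, the slow strategies and the fast strategies are
$$p_0=\psi(t)V(\Omega t)-\frac{\psi_2(t)}m,\qquad p_{\rm s}=-\frac{A\Omega}m\psi_1(t)(1+\sin\Omega t),\qquad p_{\rm f}=-\frac{A\Omega}m\psi_1(t).$$

Let $y_{\rm s},y_{\rm f}$ be the total slow and fast masses, and let $y=y_{\rm s}+y_{\rm f}=1-x_0$. On $[4,5]$ we have $\dot x_0=-2\psi_2x_0$, so $x_0^\circ\le e^{-2}$. On $[-1,3]$, strategy $0$ is optimal and is adopted at bounded rates. Hence, uniformly in $n$, $y$ is bounded away from zero, $\dot y=O(1)$, and $\dot y_{\rm s},\dot y_{\rm f}=O(\Omega)$.

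On $[0,2]$, the fast share $\phi=y_{\rm f}/y$ satisfies
$$\dot\phi=A\Omega\big((1-\phi)[\sin\Omega t]_+-R\phi[-\sin\Omega t]_+\big)+O(1).$$
Without the last term, this linear equation has an exponentially attracting solution $\phi_A(\Omega t)$, where $\phi_A$ is $2\pi$-periodic and independent of $n$. Thus $\phi(t)=\phi_A(\Omega t)+O(1/\Omega)$ on $[1,2]$. With $\Lambda=1+(R-1)\phi_A$, we get, uniformly in $t$,
$$\dot x_0=y\,\psi\cdot(\Lambda V)(\Omega t)-2\psi_2(1-y)+o(1).\tag{20}$$
As $A\to\infty$, $\Lambda$ tends boundedly to $R$ on $(0,\pi)$ and to $1$ on $(\pi,2\pi)$.

*The limit of its transform.* Suppose that, for infinitely many $n$, there is $b_n\in[\beta,1]$ at which no pulse satisfies (19). Along a subsequence, $b_n\to b$ and $\Omega^{-b_n}\to\theta\le e^{-B/2}$. Note that $\theta=0$ if $b>0$. For given $A$ and $V$, the Arzelà–Ascoli theorem lets us assume also that $y\to y_\infty$ uniformly.

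By the Cauchy–Schwarz and Hölder inequalities, the slow strategies contribute to $Z(b_n)$ at most
$$2\pi\|\dot y_{\rm s}\|_{L^2}\,\|p_{\rm s}\|_{L^2}^{1-b_n}\,\|\dot p_{\rm s}\|_{L^2}^{b_n}=O(\Omega^{2+b_n}/m)=o(\Omega^{b_n})$$
in modulus. The same holds for the fast strategies.

Strategy $0$ contributes $-2\pi i\int\dot x_0\,\mathcal P_{b_n}p_0\,dt$, where $\mathcal P_b$ is the Fourier multiplier $\mathbf 1_{\omega>0}\,\omega^b$. Write $\langle\cdot\rangle$ for the mean over a period and $V_k=\langle Ve^{-iks}\rangle$. Dominated convergence on the Fourier side gives, in $L^2$,
$$\Omega^{-b_n}\mathcal P_{b_n}p_0=\theta\langle V\rangle\,\mathcal P_0\psi+\psi\sum_{k\ge1}k^bV_ke^{ik\Omega t}+o(1).$$
Put $Y=\int y_\infty\psi^2>0$ and $u=\langle\Lambda V\rangle y_\infty\psi-2\psi_2(1-y_\infty)$. By (20) and the Riemann–Lebesgue lemma,
$$\Omega^{-b_n}Z(b_n)\to Z_\infty:=-2\pi i\Big[\theta\langle V\rangle\int u\,\mathcal P_0\psi\,dt+Y\sum_{k\ge1}k^b\,\overline{(\Lambda V)_k}\,V_k\Big].$$

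*Case $b=0$.* We have $\operatorname{Re}\mathcal P_0\psi=\psi/2$ and $\psi\psi_2=0$. Parseval's identity then gives
$$\operatorname{Im}Z_\infty=\pi Y\big[(1-\theta)\langle\Lambda V\rangle\langle V\rangle-\langle\Lambda V^2\rangle\big].$$
For the limiting square wave $\Lambda$ and $V=\Lambda^{-1/2}$, the bracket equals $(1-\theta)(1+K)-1$. This is positive by (16). It remains positive when $A$ is large and $V$ is a Fejér mean of $\Lambda^{-1/2}$ of high order. Since $b_n\to0$, condition (19) holds eventually, a contradiction.

*Case $b>0$.* Take $A$ so large that $\Lambda_1\neq0$, and let $V(s)=1+\epsilon\cos(s+\varphi)$. Then
$$Z_\infty=-\pi iY\epsilon\, e^{i\varphi}\big(\overline{\Lambda_1}+O(\epsilon)\big).$$
For a suitable $\varphi$ and small $\epsilon$, its argument lies in $(0,\pi/2)$. Again (19) holds eventually, a contradiction.

This proves (17). From now on, $n$ is fixed.

**Step iv: Superposing pulses.** Fix $\eta>0$. We construct a $2\pi$-periodic solution $(x,p)$ of an admissible EDM, with $p$ smooth, and a finite set $\mathcal G$ of positive integers that contains two consecutive ones. Writing $\mathsf x_k,\mathsf p_k$ for the Fourier coefficients and $\zeta_k=-\mathsf x_k^*\mathsf p_k$ for $k\ge1$, they will satisfy
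$$\zeta_k\in\Sigma\ \ (k\in\mathcal G),\qquad\sum_{k\notin\mathcal G}|\zeta_k||1-e^{ikh}|^2\le\eta^2\,\mathsf m(h)^2\ \ (h\in\mathbb R),\tag{21}$$
where
$$\mathsf m(h)^2:=\sum_{k\in\mathcal G}\operatorname{Re}\zeta_k\,|1-e^{ikh}|^2.$$

For a pulse, set $z(\xi)=e^\xi\zeta(e^\xi)$, so that $Z(a-1)=\int z(\xi)e^{a\xi}d\xi$. The symmetry (2) with $\tau=e^s$ replaces $z(\xi)$ by $z(\xi-s)$.

Since $\Sigma$ is an open convex cone, (17) and a partition of unity give finitely many pulses $z_j$, continuous compactly supported functions $f_j\ge0$, and $\epsilon_0\in(0,1/2)$ such that
$$\sum_jf_j(a)\int z_j(\xi)e^{a\xi}d\xi\in\Sigma\qquad\text{for }a\in\mathcal I:=[-\epsilon_0,2+\epsilon_0].\tag{22}$$
For large $L$, define
$$z^L(\xi)=\sum_j\int f_j(s/L)\,e^{-s^2/(2L)}z_j(\xi-s)\,ds .$$
Then
$$e^{a^2L/2}z^L(aL)=\sum_j\int f_j(a-\xi/L)\,e^{a\xi-\xi^2/(2L)}z_j(\xi)\,d\xi,$$
which converges to (22) uniformly on $\mathcal I$ as $L\to\infty$. Also, $e^{-s^2/(2L)}\le e^{-as+a^2L/2}$ for all $s$ and $a$. Hence, for large $L$,
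$$z^L(\xi)\in\Sigma,\quad\operatorname{Re}z^L(\xi)\ge c_1e^{-\xi^2/(2L)}\qquad(\xi\in L\mathcal I),\tag{23}$$
$$|z^L(\xi)|\le c_2\,e^{-a\xi+a^2L/2}\qquad(\xi\in\mathbb R,\ a\in\mathcal I).\tag{24}$$
The positive constants $c_1,c_2,\dots$ in this step do not depend on $L$.

For each such $L$, replace the integral defining $z^L$ by a fine Riemann sum with nonnegative rational weights. The translates of $z_j$ depend continuously on $s$ in the norm $\sup_\xi|z(\xi)|(e^{-\xi/2}+e^{3\xi})$. So (23) and (24) persist, with the constants changed by a factor of two.

After clearing denominators, we have finitely many populations, each executing one pulse. Repeat all these pulses with a common period $2\pi/\Delta$, where $\Delta\le1$ is so small that one period contains all their supports. Then rescale the period to $2\pi$ using (2). Up to a common positive factor, which does not affect (21),
$$\zeta_k=z^L(\log(k\Delta))/k.$$
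Take $\mathcal G=\{k:\log(k\Delta)\in L\mathcal I\}$. The first part of (21) follows from (23).

For the second part, it suffices to treat $0<h\le\pi$. Let $k_0=e^{aL}/\Delta$, with $a\in[0,2]$, be the point of $[1/\Delta,e^{2L}/\Delta]$ nearest to $1/h$. Then $\min\{1,(k_0h)^2\}=(k_0h)^a$. We claim that
$$\sum_{k_0\le k\le7k_0}|1-e^{ikh}|^2\ge\tfrac14k_0(k_0h)^a .$$
If $k_0h\le1$, there are at least $k_0/2$ terms with $k\le2k_0$, and each is at least $(k_0h)^2/2$. If $k_0h>1$, there are at least $5k_0$ terms, and $|\sum\cos kh|\le\pi/h<\pi k_0$. This proves the claim.

For large $L$, all these $k$ lie in $\mathcal G$. So (23) gives
$$\mathsf m(h)^2\ge c_3\,e^{-a^2L/2}(k_0h)^a.$$
On the other hand, (24) at $a\pm\epsilon_0$ and the bound $|1-e^{ikh}|^2\le4(kh)^a$ give
$$|\zeta_k||1-e^{ikh}|^2\le c_4\,e^{(\epsilon_0^2-a^2)L/2}(k_0h)^a\,\frac{(k/k_0)^{\mp\epsilon_0}}k .$$
If $k\notin\mathcal G$, then $k/k_0>e^{\epsilon_0L}$ or $k/k_0<e^{-\epsilon_0L}$. Use the upper sign in the first case and the lower sign in the second. Summing, the left side of the inequality in (21) is at most $c_5e^{-\epsilon_0^2L/2}\,\mathsf m(h)^2$. Taking $L$ large proves (21).

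**Step v: Fitting a game.** Let $d$ be the dimension of $x$. Take $N$ copies of all the populations, put $t_j=2\pi j/N$, and set
$$X(t)=(x(t+t_j))_{j=1}^N,\qquad P(t)=(p(t+t_j))_{j=1}^N.$$
This is a nonconstant periodic solution of an admissible EDM. It remains to find a game of small asymmetry with $\mathcal F(X(t))=P(t)$.

Since $\mathcal G$ contains consecutive integers, there is $c>0$ with
$$\mathsf m(h)\ge c|h|\qquad(|h|\le\pi).\tag{25}$$
Define numbers $\kappa_k$ and $s_k>0$ as follows.

- For $k\in\mathcal G$, put $\kappa_k=\operatorname{Im}\zeta_k/\operatorname{Re}\zeta_k$ and $s_k^2=|\zeta_k|^2/\operatorname{Re}\zeta_k$.
- For $k\notin\mathcal G$, put $\kappa_k=0$ and $s_k^2=|\zeta_k|+\epsilon k^{-4}$.

By (21) and (25), we can choose $\epsilon>0$ so that
$$\sum_{k\notin\mathcal G}s_k^2|1-e^{ikh}|^2\le2\eta^2\mathsf m(h)^2.\tag{26}$$

*The linear part.* For $\delta>0$ and $k_1\ge\max\mathcal G$, regard $\mathbb E=\mathbb R^{Nd}\times\mathbb C^{k_1}$ as a real Euclidean space. Define an injective linear map $\mathcal L:\mathbb R^{Nd}\to\mathbb E$ by
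$$(\mathcal LX)_0=\frac{\delta X}{\sqrt N},\qquad(\mathcal LX)_k=-\frac1{Ns_k}\sum_je^{-ikt_j}\,\mathsf p_k^*X_j\quad(1\le k\le k_1).$$
Let $\tilde p(t)=p(t)-2\operatorname{Re}\sum_{k=1}^{k_1}\mathsf p_ke^{ikt}$, and define a curve $v$ in $\mathbb E$ by
$$v_0(t)=-\frac{(\tilde p(t+t_j))_j}{2\delta\sqrt N},\qquad v_k(t)=s_ke^{ikt}.$$
Direct substitution gives
$$P(t)=-2N\mathcal L^Tv(t).\tag{27}$$
Let $J$ multiply the $k$-th complex coordinate by $i\kappa_k$ and vanish on $\mathbb R^{Nd}$. It is antisymmetric and has norm at most $\kappa$. Set
$$w(t)=\mathcal LX(t),\qquad\varrho(t)=v(t)-(I+J)w(t).$$

We have $|\dot w_0|\le\delta\max|\dot x|$ and $|\dot v_0|\le\max|\dot{\tilde p}|/(2\delta)$, for every $N$. Both can be made arbitrarily small by choosing first $\delta$ and then $k_1$. As $N\to\infty$, the Riemann sums $w_k(t)$ converge in $C^1$ to $(\bar\zeta_k/s_k)e^{ikt}$.

For $k\in\mathcal G$, this limit has squared modulus $\operatorname{Re}\zeta_k$, and the limit of $\varrho_k$ is zero. For $k\notin\mathcal G$, the limit of $\varrho_k$ is $e^{ikt}$ times a constant of modulus at most $2s_k$. By (25) and (26), we can therefore choose $\delta$, $k_1$ and $N$, in this order, so that for all $t$ and $h$,
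$$|\varrho(t+h)-\varrho(t)|\le3\eta\,\mathsf m(h),\qquad|w(t+h)-w(t)|\ge\tfrac34\mathsf m(h).$$
Thus $w$ is a $C^1$ embedding of the circle, and the map $w(t)\mapsto\varrho(t)$ is $4\eta$-Lipschitz.

*The nonlinear correction.* Kirszbraun's theorem [18] extends any Lipschitz map from a subset of a Euclidean space into a Euclidean space to the whole space, with the same constant. Extending and mollifying gives a smooth $4\eta$-Lipschitz map $E_1:\mathbb E\to\mathbb E$. The residual $\varrho_1=\varrho-E_1\circ w$ can be made uniformly as small as we wish, and it satisfies $|\dot\varrho_1|\le8\eta|\dot w|$.

Let $\mathbf t$ be a smooth periodic unit vector field close to $\dot w/|\dot w|$. By the implicit function theorem, the equation $(z-w(\Theta))^T\mathbf t(\Theta)=0$ defines a circle-valued $C^1$ function $\Theta(z)$ near the curve, with
$$\Theta(w(t))=t,\qquad|\nabla\Theta|\,|\dot w(\Theta)|\le2.$$
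Fix a smooth cutoff $0\le\Psi\le1$ that is supported in this neighborhood and equals $1$ on the curve. Then $E=E_1+\Psi\cdot(\varrho_1\circ\Theta)$ is $C^1$ and satisfies $E(w(t))=\varrho(t)$. If $\varrho_1$ is small enough, the operator norm of $DE$ is at most $21\eta$.

*The game.* Define
$$\mathcal F(X)=-2N\mathcal L^T\big[(I+J)\mathcal LX+E(\mathcal LX)\big].$$
By (27), $\mathcal F(X(t))=P(t)$, so $X(t)$ is a nonconstant periodic solution of the mean closed loop. For $\eta<1/21$, the game satisfies (4) with the positive definite matrix $M=2N(1-21\eta)\mathcal L^T\mathcal L$, and its asymmetry is at most
$$\frac{\kappa+21\eta}{1-21\eta}.$$
For small $\eta$, this is less than $C/\log n$. ∎

## References

[1] M. J. Smith, "The stability of a dynamic model of traffic assignment: an application of a method of Lyapunov," *Transportation Science*, vol. 18, 1984.

[2] S. Kara and N. C. Martins, "Pairwise comparison evolutionary dynamics with strategy-dependent revision rates: stability and δ-passivity (expanded version)," arXiv:2107.02835, 2021.

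[3] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

[4] W. H. Sandholm, "Potential games with continuous player sets," *Journal of Economic Theory*, vol. 97, 2001.

[5] N. C. Martins, J. Certório and M. S. Hankins, "Counterclockwise dissipativity, potential games and evolutionary Nash equilibrium learning," preprint, 2024.

[6] T. Jeng and N. C. Martins, "Learning in large populations with anticipatory payoffs: Bregman meets Willems and Lyapunov," arXiv:2610.04086, 2026.

[7] J. Hofbauer and W. H. Sandholm, "Stable games and their dynamics," *Journal of Economic Theory*, vol. 144, 2009.

[8] M. J. Fox and J. S. Shamma, "Population games, stable games, and passivity," *Games*, vol. 4, 2013.

[9] M. Arcak and N. C. Martins, "Dissipativity tools for convergence to Nash equilibria in population games," arXiv:2005.03797, 2020.

[10] M. A. Mabrok and J. S. Shamma, "Passivity analysis of higher order evolutionary dynamics and population games," arXiv:1609.04952, 2016.

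[11] H. Abdelraouf, V. Gupta and J. S. Shamma, "Stabilization limits of payoff-based higher-order replicator dynamics," arXiv:2608.15308, 2026.

[12] O. Candogan, A. Ozdaglar and P. A. Parrilo, "Dynamics in near-potential games," *Games and Economic Behavior*, vol. 82, 2013.

[13] F. E. Browder and C. P. Gupta, "Monotone operators and nonlinear integral equations of Hammerstein type," *Bulletin of the American Mathematical Society*, vol. 75, 1969.

[14] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, 1968.

[15] P. Seiler and J. Carrasco, "Construction of periodic counterexamples to the discrete-time Kalman conjecture," arXiv:2009.02468, 2020.

[16] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities," *IEEE Transactions on Automatic Control*.

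[17] J. Douglas, "Solution of the problem of Plateau," *Transactions of the American Mathematical Society*, vol. 33, 1931.

[18] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fundamenta Mathematicae*, vol. 22, 1934.
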